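# Joint Embedding of Graphs with Worst-Case Loadings: How Many Components Can Be Estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of networks on $n$ common vertices is often summarized by $d$ shared rank one components and a vector of loadings for each network. Wang, Arroyo, Vogelstein and Priebe showed that the corresponding random graph model, with loops, represents every distribution on graphs at dimension $N=n(n+1)/2$. We ask up to which dimension the components can be estimated consistently, for every nondegenerate sequence of loadings, as the number of graphs grows. Let $n$ be sufficiently large. For $N-n^{3/2}/5\le d<N$, we show that every system of components whose span contains an entrywise positive matrix has a different system that generates exactly the same graph distribution, for suitable loading densities. For $d\le N-n^{3/2}\log^3n$, we give an estimator that converges at the parametric rate for almost every system satisfying an incoherence condition. Random components satisfy this condition with high probability. The lower bound persists within the incoherent class after any null set is removed, so the threshold for this class is $N-n^{3/2+o(1)}$.

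## 1 Introduction

Data in neuroscience and the social sciences often come as many graphs on one vertex set. Wang *et al.* [1] embed such graphs jointly, by approximating each adjacency matrix with a combination of shared matrices $h_1h_1^T,\dots,h_dh_d^T$. The components $h_k$ describe the vertices, and the coefficients, called loadings, describe the graphs. The associated model is called Multiple Random Eigen Graphs (MREG).

Their theory treats the two ends of the range of dimensions. At $d=N=n(n+1)/2$ the model is universal. At $d=1$ they bound the asymptotic bias of least squares. They also observe a persistent bias in simulations and relate it to the Neyman–Scott phenomenon [2], since each new graph brings new nuisance parameters. This leaves open when the nuisance loadings defeat every estimator.

Several lines of work bear on the question. First, later models for multiple graphs use orthonormal vertex directions or a common subspace of $\mathbb R^n$ [3], [4], and do not aim to recover more than $n$ individual components. Second, vectorized MREG graphs follow a factor model with $N$ variables and unknown noise variances. The Anderson–Rubin condition [5, Theorem 5.1] identifies such a model for every nonsingular factor covariance, but requires $d<N/2$. To our knowledge this is the best available guarantee that covers all nondegenerate loadings. Third, Ledermann's parameter count [6] reads $d\le N-n$ here. Bekker and ten Berge [7] prove identifiability strictly below this bound, for generic covariance matrices. Finally, in the absence of noise, generic components are determined by the span of the $h_kh_k^T$ when $d\le N-n$ [8], [9].

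We show that, for large $n$ and incoherent components, the threshold is neither $N/2$ nor $N-n$. It is $N-n^{3/2+o(1)}$. The impossibility result comes from a construction that also applies without incoherence.

The construction uses nearly cancelling rank one terms, as in border rank algorithms [10], and the stationarity argument of Ådlandsvik and Nenashev in the form given by Taveira Blomenhofer and Casarotti [11]. It hides the ambiguity in Gaussian moments, as Wang and Seigal [9] do for independent component analysis. The converse bounds the rank of a Jacobian by rescaling it until its Gram matrix is close to the identity. This strategy follows Dvir *et al.* [12], and our scaling lemma adapts an argument of Bennett *et al.* [13].

Section 2 recalls the model and defines incoherence. Section 3 presents the estimator, and Section 4 states the two bounds. We close with open questions. All proofs are in the appendix.

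## 2 Setting

Graphs are undirected and, as in [1], may have loops. Let $\mathbb S$ be the $N$-dimensional space of real symmetric $n\times n$ matrices. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and call $hh^T$ the *square* of $h$. Throughout, $1\le d<N$ and
$$c=N-d.$$
Asymptotic statements in $n$ are uniform in $d$.

**Definition (System).** A system is a tuple $H=(h_1,\dots,h_d)$ of unit vectors in $\mathbb R^n$ with linearly independent squares. Let $L_H$ be the span of the squares, let
$$K_H=L_H^\perp=\{Q\in\mathbb S: h_k^TQh_k=0\text{ for all }k\},$$
and let $\Pi_H$ be the orthogonal projection onto $K_H$. The system is *admissible* if $L_H$ contains a matrix whose entries are all positive.

Null sets of systems refer to the uniform measure on the product of spheres. The distance $\operatorname{dist}(H,H')$ is the minimum of $\max_k\|h_k-h'_k\|$ over sign changes and relabelings.

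**Definition (MREG [1]).** Let $\lambda_1,\lambda_2,\ldots\in\mathbb R^d$ be such that each $P_i=\sum_k\lambda_i[k]h_kh_k^T$ has entries in $[0,1]$. The entries $A_i[s,t]$, $s\le t$, of the adjacency matrices are independent Bernoulli variables with means $P_i[s,t]$. When the loadings are drawn independently from $F$, the law of one graph is denoted by $\operatorname{MREG}(F,H)$.

We call the loadings *nondegenerate* if the least eigenvalue of $m^{-1}\sum_{i\le m}\lambda_i\lambda_i^T$ has a positive lower limit. Samples from a density are almost surely nondegenerate. Unless some entry vanishes on all of $L_H$, nondegenerate loadings exist exactly when $H$ is admissible.

**Definition (Incoherence).** Put $\mu=\log^4n$. Unit vectors $h_1,\dots,h_d$ are incoherent if

- **(I1)** $|h_k^Th_l|<2n^{-1/4}$ for all $k\ne l$;
- **(I2)** $\sum_k(h_k^TZh_{\sigma(k)})^2<\mu\|Z\|^2$ for every permutation $\sigma$ and every nonzero $Z\in\mathbb R^{n\times n}$ with trace zero.

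These conditions define an open set that is invariant under sign changes and relabelings. The next theorem shows that they are typical.

**Theorem 2.1.** *Let $h_1$ be any unit vector and let $h_2,\dots,h_d$ be independent and uniform on the sphere. Then $H$ is incoherent with probability tending to one as $n\to\infty$.*

Taking $h_1$ with positive entries makes such a system admissible as well.

## 3 Joint Embedding by Off-Diagonal Moments

### 3.1 Identifying the Components

We use the orthonormal coordinates on $\mathbb S$ indexed by pairs $s\le t$. A *diagonal operator* on $\mathbb S$ multiplies each coordinate by a constant, and $\operatorname{off}(M)$ is the operator $M$ with its diagonal removed. Write $X\otimes X$ for the operator $Q\mapsto\langle X,Q\rangle X$, and set
$$\hat M_m=\frac1m\sum_{i=1}^mA_i\otimes A_i,\qquad M_m=\frac1m\sum_{i=1}^mP_i\otimes P_i .$$
Independence of the edges gives $\mathbb E\operatorname{off}(\hat M_m)=\operatorname{off}(M_m)$. Discarding the diagonal in this way is standard in factor analysis and heteroskedastic PCA [14].

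Suppose that symmetric operators with ranges in $L_H$ and $L_{H'}$ agree off the diagonal. Their difference is a diagonal operator $D$ with
$$\Pi_HD\,\Pi_{H'}=0. \tag{1}$$

**Theorem 3.1.** *Let $n$ be sufficiently large and $c\ge n^{3/2}\log^3n$. There is a closed null set $\mathcal N$, invariant under sign changes and relabelings, whose complement consists of systems and has the following property. If $H,H'\notin\mathcal N$ are incoherent, possibly equal, then $D=0$ is the only diagonal solution of (1).*

### 3.2 The Estimator

Take the set $\mathcal N$ constructed in the proof of Theorem 3.1. The incoherent systems outside $\mathcal N$ form an open set. Write it as an increasing union of compact sets $\Theta_1,\Theta_2,\dots$, each invariant under sign changes and relabelings.

**Definition (Moment Embedding).** For each $j$, consider the problem
$$\min\ \|\operatorname{off}(\hat M_m-M')\|\quad\text{over } H'\in\Theta_j,\ \ M'\succeq0,\ \ \operatorname{tr}M'\le n^2,\ \ M'\Pi_{H'}=0. \tag{2}$$
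Let $\hat\jmath$ be the least $j$ for which the minimum is at most $m^{-1/3}$, and let $\hat H_m$ be a minimizing system for that $j$. If no such $j$ exists, $\hat H_m$ is arbitrary.

This estimator shows what is statistically possible. We make no claim about computing it efficiently.

## 4 Theoretical Results

The first theorem limits every estimator, including those that use higher moments.

**Theorem 4.1.** *Let $n$ be sufficiently large and $1\le c\le n^{3/2}/5$.*

*(a) For every admissible system $H$, there are an incoherent system $H'$ of the same dimension with $L_{H'}\ne L_H$, and loading distributions $F,F'$ with densities on $\mathbb R^d$, such that*
$$\operatorname{MREG}(F,H)=\operatorname{MREG}(F',H').$$

*(b) Given any null set of systems, there is such a quadruple $(H,F,H',F')$ in which both systems are incoherent and lie outside that set.*

By part (a), no choice of admissible components removes the ambiguity. By part (b), it also survives an assumption that both systems are generic and incoherent. The second theorem is a converse within the incoherent class.

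**Theorem 4.2.** *Fix a sufficiently large $n$ and suppose $c\ge n^{3/2}\log^3n$. For every incoherent $H\notin\mathcal N$ and every nondegenerate sequence of loadings, $\operatorname{dist}(\hat H_m,H)\to0$ almost surely as $m\to\infty$. Moreover,*
$$\operatorname{dist}(\hat H_m,H)=O_P(m^{-1/2}),$$
*with constants that may depend on $H$ and on the loadings.*

Let $d^*(n)$ be the largest $d<N$ at which some estimator is consistent in probability for almost every incoherent system and all its nondegenerate loading sequences. By conditioning, such an estimator is also consistent when the loadings are sampled from a density. It cannot converge to both systems in Theorem 4.1(b), which gives the following conclusion.

**Corollary 4.3.** *For all sufficiently large $n$,*
$$\tfrac15n^{3/2}<N-d^*(n)\le\lceil n^{3/2}\log^3n\rceil .$$

A parameter count suggests the exponent. Equation (1) imposes $c^2$ conditions, while a competing system has about $n^3/2$ parameters. The count alone proves neither bound, since the equations could be redundant or have no real solutions.

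The rank one structure is essential to Theorem 4.2. If any $d$-dimensional subspace of $\mathbb S$ may compete with $L_H$, as in PCA on vectorized graphs, the proof of Theorem 4.1(a) produces an indistinguishable competitor as soon as $d>N/2$.

## 5 Conclusion

For large $n$ and almost all incoherent components, nondegenerate nuisance loadings allow consistent estimation up to a $1-o(1)$ fraction of the dimension at which MREG becomes universal. They cost $n^{3/2+o(1)}$ dimensions, compared with about $n$ in the noiseless problem.

The results are asymptotic, and the logarithmic factor means that Theorem 4.2 passes $N/2$ only for very large $n$. We do not know whether this factor can be removed, whether Theorem 4.2 needs incoherence, or how close to the threshold a polynomial time estimator can come.

## Appendix A

### Proof of Theorem 2.1

We prove a more general statement, which is also needed for Theorem 4.1. The concentration inequalities and the decoupling device are standard; see [15].

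**Lemma A.1.** *Let $G=[g_2,\dots,g_d]$ have $n$ independent, identically distributed, centered Gaussian rows. Suppose its columns split into two classes, each consisting of independent standard Gaussian vectors. Suppose distinct entries of a row have correlation at most $\sqrt2\,n^{-1/4}$ in absolute value. Let $h_1$ be a unit vector independent of $G$, and put $h_k=g_k/\|g_k\|$ for $k\ge2$. Then these vectors are incoherent with probability $1-o(1)$.*

*Proof.* By Bernstein's inequality and a union bound, with probability $1-o(1)$ every $g_k^Tg_l$ is within $O(\sqrt{n\log n})$ of its mean and every $|h_1^Tg_k|$ is $O(\sqrt{\log n})$. This gives (I1), and also $\|g_k\|^2\ge n/2$.

Let $\mathcal T$ be the set of matrices of norm at most one with at most one nonzero entry in each row and column. Put
$$\Omega=\sup_{\Xi\in\mathcal T}\|G\Xi G^T-\mathbb E\,G\Xi G^T\|.$$
The expectation is a multiple of the identity, so it is orthogonal to every traceless $Z$. At most two terms in (I2) involve $h_1$. By duality, the sum in (I2) is therefore at most $(2+4\Omega^2/n^2)\|Z\|^2$. By Markov's inequality, it suffices to prove $\mathbb E\,\Omega=O(n\log^{3/2}n)$.

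Let $G'$ be an independent copy of $G$. The matrices $G_\pm=(G\pm G')/\sqrt2$ are again independent copies, and
$$G\Xi G^T-G'\Xi G'^T=G_+\Xi G_-^T+G_-\Xi G_+^T .$$
Jensen's inequality gives $\mathbb E\,\Omega\le2\,\mathbb E\sup_{\mathcal T}\|G\Xi G'^T\|$. After splitting $\Xi$ into four blocks according to the classes, we may assume that $G$ and $G'$ have independent standard entries.

First let $\Xi$ have $j$ entries $\pm1$, in distinct rows and columns, and zeros elsewhere. There are at most $(2d^2)^j\le n^{5j}$ such matrices. Let $B$ consist of the $j$ columns of $G'$ that $\Xi$ uses. Outside an event of probability $3e^{-s^2/2}$, Gaussian concentration gives
$$\|B\|\le\sqrt{nj}+s,\qquad \|B\|_{op}\le\sqrt n+\sqrt j+s,\qquad \|G\Xi G'^T\|\le\sqrt n\|B\|+s\|B\|_{op}.$$
Take $s=u\sqrt{12j\log n}$ with $u\ge1$, and recall that $j\le n^2$. With probability at least $1-6n^{-u^2}$, all these matrices satisfy
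$$\|G\Xi G'^T\|/\sqrt j=O(u^2n\log n).$$
The maximum of this ratio thus has expectation $O(n\log n)$.

Now let $\Xi\in\mathcal T$ have absolute entries $\xi_1\ge\xi_2\ge\cdots$. It is a combination of the preceding sign matrices with coefficients $\xi_j-\xi_{j+1}$, and
$$\sum_j(\xi_j-\xi_{j+1})\sqrt j\le\sum_{j\le d}\xi_j/\sqrt j\le\sqrt{1+\log d}.$$
This proves the lemma. Theorem 2.1 is the case in which one class is empty. ∎

### Proof of Theorem 3.1

We first prove a scaling lemma. We then show that a solution of (1) outside a null set makes two spaces of bilinear forms nearly equal, while the lemma makes their spanning sets nearly orthogonal.

**Lemma A.2.** *Let $K\subset\mathbb S$ have dimension $c$, and let $b_1,\dots,b_d$ be linear functionals on $K$ with trivial common kernel. For a subspace $W\subset K$, let $J(W)=\{l:b_l|_W\ne0\}$, and let $E(W)\subset\mathbb R^n$ be the span of all columns of matrices in $W$.*

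*There are a subspace $V\subset K$ with $\dim V\ge c/2$, and linear coordinates on $V$ and $E(V)$, with the following property. Let $J=J(V)$. For $l\in J$, let $u_l$ be a unit vector proportional to $b_l|_V$. For $1\le x\le n$, let $Y_x$ be the matrix of the map $V\to E(V)$ that takes $Q$ to its $x$th column. Then, with $\rho=32|J|\log n/c$,*
$$\sum_{l\in J}u_lu_l^T\preceq\rho\,\mathrm{Id},\qquad\sum_xY_x^TY_x\preceq\frac{8n}c\,\mathrm{Id},\qquad\sum_xY_xY_x^T=\mathrm{Id}. \tag{3}$$

*Proof.* Put $\beta=c/(8\log n)$ and $\gamma=c/(4n)$. Choose $V$ to maximize
$$\psi(W)=\dim W-\beta\log(1+|J(W)|)-\gamma\dim E(W).$$
Since $1+d\le n^2$, we have $v:=\dim V\ge\psi(V)\ge\psi(K)\ge c/2$. Put $q=\dim E(V)$ and $\theta=\beta/(2|J|)$. Maximality and concavity of the logarithm give, for every $W\subset V$,
$$\theta\,(|J|-|J(W)|)+\gamma\,(q-\dim E(W))\le v-\dim W. \tag{4}$$

Start with arbitrary coordinates, in which the functionals are vectors $b_l$ and the column maps are matrices $C_x$. For $\Sigma\succ0$, let $\Phi=\sum_xC_x\Sigma C_x^T\succ0$ and
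$$f(\Sigma)=\theta\sum_{l\in J}\log(b_l^T\Sigma b_l)+\gamma\log\det\Phi-2\log\det\Sigma+\operatorname{tr}\Sigma .$$
We claim that $f$ attains its minimum.

Fix an orthonormal basis $w_1,\dots,w_v$, and let $W_j$ be the span of its first $j$ vectors. Define
$$\alpha_j=\theta\,(|J(W_j)|-|J(W_{j-1})|)+\gamma\,(\dim E(W_j)-\dim E(W_{j-1})).$$
By (4), $\sum_{i>j}\alpha_i\le v-j$ for $0\le j\le v$.

For each $l\in J$, select the first $j$ with $b_l^Tw_j\ne0$. Also select a basis of $E(V)$ among the vectors $C_xw_j$, greedily in increasing order of $j$. The selected inner products and the determinant of the selected basis stay bounded away from zero near $(w_j)$.

Suppose $\Sigma$ has eigenvalues $s_1\ge\dots\ge s_v$ and an ordered eigenbasis in this neighborhood. Keep only the selected terms in $b_l^T\Sigma b_l$ and in the Cauchy–Binet expansion of $\det\Phi$. The first two terms of $f$ then sum to at least
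$$\sum_j\alpha_j\log s_j-C\ \ge\ \sum_j\alpha_j\log\min(s_j,1)-C\ \ge\ \sum_j\log\min(s_j,1)-C .$$
The last step is summation by parts, using the tail bounds on $\alpha_j$ and the fact that $-\log\min(s_j,1)$ is nonnegative and nondecreasing in $j$.

Compactness of the orthogonal group gives a single constant $C$, depending on the data of the lemma, for all eigenbases. Hence
$$f(\Sigma)\ge\sum_j\big(\log\min(s_j,1)-2\log s_j+s_j\big)-C .$$
Each summand is bounded below and tends to infinity as $s_j$ tends to $0$ or $\infty$. This proves the claim.

At a minimizer, change coordinates so that $u_l=\Sigma^{1/2}b_l/\|\Sigma^{1/2}b_l\|$ and $Y_x=\Phi^{-1/2}C_x\Sigma^{1/2}$. Then $\sum_xY_xY_x^T=\mathrm{Id}$, and the vanishing of the gradient reads
$$\theta\sum_lu_lu_l^T+\gamma\sum_xY_x^TY_x=2\,\mathrm{Id}-\Sigma .$$
This implies (3). ∎

**Step 1: the exceptional set.** Since $c\ge n$, the following hold outside a semialgebraic null set.

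- **(G1)** The restriction of $L_H$ to any $d$ coordinates is onto $\mathbb R^d$.
- **(G2)** Every rank one matrix in $L_H$ is a multiple of some $h_kh_k^T$.
- **(G3)** For each $k$, the map $z\mapsto\Pi_H(h_kz^T+zh_k^T)$ is injective on $h_k^\perp$.

Property (G1) holds because distinct quadratic monomials are linearly independent functions. Property (G2) holds for generic components when $d\le\binom n2$ [9, Theorem 4.1]. For (G3), note that a random square almost surely avoids any given proper subspace. The $n$-dimensional space $\{h_kz^T+zh_k^T\}$ and the other $d-1$ squares are therefore almost surely independent.

Let $\mathcal Z$ be the set of triples $(H,H',D)$ satisfying (1), where $D\ne0$ is diagonal and both systems satisfy (G1). This set is semialgebraic, so it is a finite union of smooth semialgebraic manifolds [16]. On each manifold consider the projections to $H$ and to $H'$. By Sard's theorem, the images of the points at which their differentials are not onto form a semialgebraic null set.

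Let $\mathcal N$ be the closure of the union of these sets, the exceptions to (G1)–(G3), and their images under sign changes and relabelings. The closure of a semialgebraic null set is null [16].

Suppose, for a contradiction, that $(H,H',D)\in\mathcal Z$ with $H,H'\notin\mathcal N$ incoherent. Write $K=K_H$ and $K'=K_{H'}$.

**Step 2: differentiating (1).** By (G1), a nonzero element of $L_H$ has at least $c+1$ nonzero coordinates, and a nonzero element of $K$ has at most $c-1$ zero coordinates. The same holds for $H'$. In particular, no coordinate vanishes on all of $K'$, so $DK'\ne0$.

Equation (1) says that $DK'\subset L_H$ and $DK\subset L_{H'}$. Thus $D$ has at least $c+1$ nonzero diagonal entries, and it is injective on both $K$ and $K'$. Write
$$DQ=\sum_lb_l(Q)\,h'_lh_l'^T\quad(Q\in K),\qquad DQ'=\sum_kb'_k(Q')\,h_kh_k^T\quad(Q'\in K').$$
Each family of functionals has trivial common kernel.

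Along a smooth curve in $\mathcal Z$, extend $Q$ and $Q'$ by projecting them onto the moving spaces $K$ and $K'$. Differentiating $h_k^TQh_k=0$ gives $h_k^T\dot Qh_k=-2\dot h_k^TQh_k$, and likewise for $Q'$. Differentiating $\langle Q,DQ'\rangle=0$ then gives
$$2\sum_kb'_k(Q')\,\dot h_k^TQh_k+2\sum_lb_l(Q)\,\dot h_l'^TQ'h'_l=\langle Q,\dot DQ'\rangle . \tag{5}$$

Define three spaces of bilinear forms on $K\times K'$. Let $\mathcal A$ be spanned by the forms $b'_k(Q')z^TQh_k$, and $\mathcal A'$ by the forms $b_l(Q)z^TQ'h'_l$, with $z\in\mathbb R^n$. Let $\mathcal D$ consist of the forms induced by diagonal operators, so that $\dim\mathcal D\le N$.

Both projections have surjective differentials at our point. Hence every tangent vector $\dot H$ occurs in (5), and so does every $\dot H'$. The radial directions $z=h_k$ and $z=h'_l$ give zero forms. We conclude that
$$\mathcal A\subset\mathcal A'+\mathcal D,\qquad\mathcal A'\subset\mathcal A+\mathcal D. \tag{6}$$

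**Step 3: rescaling.** Apply Lemma A.2 to $(K,b)$, obtaining $V,J,u_l,Y_x,\rho$ and $q=\dim E(V)$. Apply it to $(K',b')$ to obtain the primed objects. Put $Y(h)=\sqrt n\sum_xh[x]Y_x$, and define $Y'(h)$ in the same way.

After restriction to $V\times V'$, the spaces $\mathcal A$ and $\mathcal A'$ are spanned respectively by
$$Y(h_k)^Te_s\otimes u'_k\quad(k\in J',\ s\le q),\qquad u_l\otimes Y'(h'_l)^Te_t\quad(l\in J,\ t\le q'),$$
where $e_s,e_t$ are standard basis vectors. These lists have lengths $p=|J'|q$ and $p'=|J|q'$. Let $\Gamma$ be the Gram matrix of the combined list. By (6),
$$\operatorname{rank}\Gamma\le\min(p,p')+N. \tag{7}$$
We now show that $\|\Gamma-\mathrm{Id}\|^2=o(p+p')$.

**Step 4: the diagonal blocks.** Define $n\times n$ matrices by $Z_{st}[x,y]=(Y_xY_y^T)[s,t]$. By (3),
$$\operatorname{tr}Z_{st}=\delta_{st},\qquad\sum_{s,t}\|Z_{st}\|^2=\Big\|\sum_xY_x^TY_x\Big\|^2\le\frac{8nq}c .$$
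Let $Z^0_{st}$ be the traceless part of $Z_{st}$. The $((k,s),(l,t))$ entry of the first diagonal block of $\Gamma-\mathrm{Id}$ is
$$(u_k'^Tu'_l)\big(\delta_{st}\mathbf 1_{k\ne l}\,h_k^Th_l+n\,h_k^TZ^0_{st}h_l\big).$$

The weights $w_{kl}=(u_k'^Tu'_l)^2$, extended by zero to a $d\times d$ matrix, have row and column sums at most $\rho'$. So $w/\rho'$ is entrywise dominated by a doubly stochastic matrix, which is a convex combination of permutation matrices. Condition (I2) gives
$$\sum_{k,l}w_{kl}(h_k^TZ^0_{st}h_l)^2\le\rho'\mu\|Z_{st}\|^2 .$$
Together with (I1), this bounds the squared norm of the block by
$$\frac{8\rho'|J'|q}{\sqrt n}+2n^2\rho'\mu\,\frac{8nq}c\le\Big(\frac{256}{\log^2n}+\frac{512}{\log n}\Big)p .$$
The second diagonal block obeys the same bound with $p'$ in place of $p$.

**Step 5: the cross block.** Its squared norm is
$$R=\sum_{k\in J',\,l\in J}\|Y(h_k)u_l\|^2\,\|Y'(h'_l)u'_k\|^2 .$$
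We have $\|Y(h_k)u_l\|^2=n\,h_k^TW_lh_k$, where $W_l[x,y]=\langle Y_xu_l,Y_yu_l\rangle$ is positive semidefinite. Let $\tau_l=\operatorname{tr}W_l$. Then $\|W_l\|\le\tau_l$, and (3) gives $\tau_l\le8n/c$ and $\sum_l\tau_l\le\rho q$.

Apply (I2), with the identity permutation, to the traceless part of $W_l$. This gives
$$\sum_{k,l}\|Y(h_k)u_l\|^4\le2(d+n^2\mu)\sum_l\tau_l^2\le4n^2\mu\,\frac{8n}c\,\rho q\le\frac{1024\,|J|q}{\log n}.$$
The primed sum is at most $1024|J'|q'/\log n$. By Cauchy–Schwarz, $R\le1024\sqrt{pp'}/\log n$.

**Step 6: the contradiction.** Each zero eigenvalue of $\Gamma$ contributes one to $\|\Gamma-\mathrm{Id}\|^2$. Steps 4 and 5 therefore give $\operatorname{rank}\Gamma\ge\frac34(p+p')$ for large $n$. With (7), this forces $p+p'\le4N$.

On the other hand, $|J'|\ge\dim V'\ge c/2$, because the functionals have trivial common kernel. Also $q^2\ge\dim V\ge c/2$, because $V$ consists of symmetric matrices with columns in $E(V)$. Thus $p\ge(c/2)^{3/2}\ge n^{9/4}>4N$ for large $n$, a contradiction. ∎

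### Proof of Theorem 4.1

The proof uses three lemmas. The first turns a solution of (1) with suitable signs into equal graph distributions. The other two construct systems whose span contains any prescribed subspace of dimension $c+1$.

**Lemma A.3.** *Let $L,L'\subset\mathbb S$ be proper subspaces, with orthogonal complements $K,K'$, that share an entrywise positive matrix $P_0$. Suppose a diagonal operator $D$ is positive definite on $K$, negative definite on $K'$, and satisfies $\langle K,DK'\rangle=0$. Then $L\ne L'$, and there are random edge probability matrices, with densities on $L$ and $L'$ respectively, that generate the same graph distribution.*

*Proof.* The sign conditions give $K\cap K'=0$, so $L\ne L'$. The form of $D$ is nondegenerate on $K\oplus K'$. Hence $\mathbb S=K\oplus K'\oplus C$ for a subspace $C$ that is $D$-orthogonal to both.

Let $M$ be the symmetric operator with quadratic form
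$$Q+Q'+X\longmapsto-\langle Q',DQ'\rangle+\tau\|X\|^2\qquad(Q\in K,\ Q'\in K',\ X\in C).$$
The form of $M'=M+D$ is $\langle Q,DQ\rangle+\tau\|X\|^2+\langle X,DX\rangle$. For large $\tau$, the operators $M$ and $M'$ are positive semidefinite with ranges $L$ and $L'$.

There is a compactly supported density whose moments through order $N$ are standard Gaussian. To obtain it, remove the Gaussian tails beyond a large cutoff. Then add, on $[-1,1]$, the polynomial of degree at most $N$ that restores the moments of orders $0,\dots,N$. This polynomial tends to zero as the cutoff grows, so the result is eventually nonnegative.

Let $\zeta\in\mathbb S$ have independent coordinates with this density. Scale $P_0$ to have entries in $(0,1)$, and put
$$P=P_0+\varepsilon M^{1/2}\zeta,\qquad P'=P_0+\varepsilon M'^{1/2}\zeta .$$
For small $\varepsilon>0$, these have entries in $[0,1]$ and densities on $L$ and $L'$.

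Given $P$, the probability of any graph is a multilinear polynomial in the $N$ coordinates of $P$. Its expectation is therefore unchanged when $\zeta$ is replaced by a standard Gaussian vector. By Isserlis' formula, the expectation of a product of distinct coordinates of a centered Gaussian vector involves only off-diagonal covariances. Since $\operatorname{off}(M)=\operatorname{off}(M')$, the two graph distributions agree. ∎

For the rest of the proof, set $r=\lceil\sqrt n\rceil$ and $t=c+1$. Then
$$2r(t+2r)\le(0.4+o(1))n^2,\qquad d=(0.5+o(1))n^2. \tag{8}$$

Let $O$ be the $r\times r$ orthogonal discrete cosine matrix. Its first column is constant, and its entries are at most $\sqrt{2/r}$ in absolute value. For a matrix $X$ with $r$ independent columns, call the $2r$ columns of $X$ and $XO$ a *group*, and let $\Lambda(X)$ be the span of their squares.

These squares satisfy $XX^T=(XO)(XO)^T$, and this is their only relation up to scale. Indeed, a relation amounts to $\operatorname{diag}(a)O=O\operatorname{diag}(b)$. The first column forces every $a_i$ to equal $b_1$, and then every $b_j$ equals $b_1$ too. Thus $\dim\Lambda(X)=2r-1$.

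**Lemma A.4.** *Let $n'\in\{n,n-r\}$, and let $X_1,\dots,X_t$ be independent standard Gaussian $n'\times r$ matrices. For large $n$, the sum of the spaces $\Lambda(X_i)$ is almost surely direct.*

*Proof.* This is the stationarity argument of [11, Lemma 3.2]. Take independent copies $\Lambda_0,\Lambda_1,\dots$ of $\Lambda(X_1)$. The dimension $a_i$ of $\Lambda_0\cap(\Lambda_1+\dots+\Lambda_i)$ is almost surely constant, since it is determined by ranks of polynomial matrices. It is nondecreasing in $i$ and at most $2r-1$.

If $a_{t-1}>0$, then $a_i=a_{i+1}>0$ for some $i<t+2r$. Almost surely, adding $\Lambda_{i+1}$ to the sum and then deleting $\Lambda_1$ leaves the intersection unchanged. Repeating this exchange gives
$$\Lambda_0\cap(\Lambda_1+\dots+\Lambda_i)=\Lambda_0\cap(\Lambda_{i+1}+\dots+\Lambda_{2i}).$$
By Fubini's theorem, some fixed nonzero matrix lies almost surely in $\Lambda_{i+1}+\dots+\Lambda_{2i}$.

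The matrices with this property form a linear space. It is invariant under $C\mapsto gCg^T$ for invertible $g$, because the laws of $gX_1$ and $X_1$ have the same null sets. This action on symmetric matrices is irreducible, so the space contains all of them. Hence $\binom{n'+1}2\le i(2r-1)$, contradicting (8). ∎

For a set $S$ of coordinates, let $\mathbb R^S\subset\mathbb S$ denote the matrices supported on $S$.

**Lemma A.5.** *For large $n$, there are a set $S$ of $2c+1$ coordinates and a nonempty open set $\mathcal U$ of entrywise positive unit vectors with the following property. For every $h\in\mathcal U$ and every subspace $U\subset\mathbb S$ of dimension at most $c+1$, some incoherent system $H$ satisfies*
$$h_1=h,\qquad U\subset L_H,\qquad L_H+\mathbb R^S=\mathbb S .$$

*Proof.* Form a list $G^0$ of $d$ vectors from $t$ independent Gaussian groups $(X_i,X_iO)$ and $d-2rt$ further independent vectors, which we call free. There is at least one free vector by (8). The first vector of the list is free and is uniform on the positive part of the unit sphere. The other free vectors are standard Gaussian. By Lemma A.1, the normalized list is incoherent with probability $1-o(1)$.

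Delete one designated vector from each group and call the remainder the *core*. The square of a free vector almost surely avoids any given proper subspace. With Lemma A.4, this shows that the $d-t$ core squares are almost surely independent. Their span $L^0$ has codimension $2c+1$, and it also contains the squares of the deleted vectors.

We claim that almost surely, for every $i$,
$$L^0+\{X_iB^T+BX_i^T:B\in\mathbb R^{n\times r}\}=\mathbb S. \tag{9}$$
The second space is the kernel of compression to the orthogonal complement of the columns of $X_i$. Conditionally on $X_i$, the other groups project to independent Gaussian groups in dimension $n-r$. By Lemma A.4, their squares and the projected free squares span a space of dimension
$$\min\Big\{\tbinom{n-r+1}2,\ (t-1)(2r-1)+d-2rt\Big\}.$$
The first number is $N-rn+\binom r2$, and the second is $N-2c-2r$. The first is smaller for large $n$. So $L^0$ compresses onto the whole space, which proves (9).

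Fix a realization with all these properties, and choose $S$ with $L^0\oplus\mathbb R^S=\mathbb S$. Now let the list $G$ vary freely near $G^0$, writing $(X_i,\tilde X_i)$ for the vectors in the positions of group $i$. The span of the core squares remains complementary to $\mathbb R^S$. The projection $\pi_G$ onto $\mathbb R^S$ along this span is smooth in $G$.

With parameters $U_1,\dots,U_t\in\mathbb S$, consider the equations
$$\pi_G\big(X_iX_i^T-\tilde X_i\tilde X_i^T-U_i\big)=0,\qquad i=1,\dots,t. \tag{10}$$
At $G=G^0$ and $U_i=0$, the arguments of $\pi_G$ vanish. The derivative in $(X_1,\dots,X_t)$ is therefore block diagonal, with blocks $B\mapsto\pi_{G^0}(X_iB^T+BX_i^T)$. Each block is onto by (9).

By the implicit function theorem, (10) has a solution close to $G^0$ whenever the $U_i$ are small and the first vector is prescribed close to its original value. Choose these neighborhoods so that the normalized solution is incoherent, and let $\mathcal U$ be the resulting set of first vectors. Any $U$ as in the statement is spanned by $t$ arbitrarily small matrices $U_i$. By (10), these lie in the span of the squares of the solution.

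It remains to make the squares independent. Keep a maximal independent subfamily containing the core. Move each other vector slightly, one at a time, so that its square leaves the span of those already kept. This preserves incoherence, and the new span contains the old one. Normalizing gives $H$. ∎

**Part (a).** Let $P_0\in L_H$ be entrywise positive. Choose $c$ coordinates to which $K_H$ restricts injectively. Let $D$ equal $1$ on these coordinates and $-\varepsilon$ on the others. For small $\varepsilon>0$, it is positive definite on $K_H$.

The operator $D$ is invertible and has exactly $c$ positive eigenvalues. By Sylvester's law of inertia, it is negative definite on $(DK_H)^\perp$. Apply Lemma A.5 to $U=DK_H+\mathbb RP_0$ to obtain $H'$. Then $K_{H'}\subset(DK_H)^\perp$ and $P_0\in L_H\cap L_{H'}$, so Lemma A.3 applies. Its densities on the two spans correspond to densities of the loadings.

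If arbitrary subspaces may compete, any $d$-dimensional $L'\supset U$ will do. One exists when $d\ge c+1$, which proves the remark at the end of Section 4.

**Part (b).** Let $\mathcal N_0$ be the given null set, and let $\mathcal O$ be the open set of incoherent systems with $L_H+\mathbb R^S=\mathbb S$. For these systems, restriction to $S$ is injective on $K_H$. Hence
$$\kappa(H)=(h_1,\ K_H|_S)$$
is a smooth map from $\mathcal O$ to the product of the sphere and the Grassmannian $\mathrm{Gr}$ of $c$-dimensional subspaces of $\mathbb R^S$.

Its image contains $\mathcal U\times\mathrm{Gr}$. To attain $(h,W)$, apply Lemma A.5 to the orthogonal complement of $W$ in $\mathbb R^S$, which has dimension $c+1$.

By Sard's theorem, almost every such $(h,W)$ is attained at a point where $\kappa$ is a submersion. Cover these points by countably many coordinate boxes on which $\kappa$ is a projection. In each box, Fubini's theorem shows that almost no fiber is contained in $\mathcal N_0$. Thus almost every point of $\mathcal U\times\mathrm{Gr}$ lies in $\kappa(\mathcal O\setminus\mathcal N_0)$.

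Identify $\mathbb R^S$ with $\mathbb R^c\times\mathbb R^c\times\mathbb R$. For $T\in\mathbb R^{c\times c}$ and $b\in\mathbb R^c$, put
$$W=\{(u,Tu,b^Tu):u\in\mathbb R^c\},\qquad W'=\{(T^Tv,v,b^Tv):v\in\mathbb R^c\}.$$
Each formula is a chart of $\mathrm{Gr}$. We can therefore choose $h\in\mathcal U$, $b$, and $T$ with $\|T\|_{op}<1$ so that $(h,W)=\kappa(H)$ and $(h,W')=\kappa(H')$ for some $H,H'\in\mathcal O\setminus\mathcal N_0$.

Let $D$ equal $1$ on the first $c$ coordinates of $S$, $-1$ on the next $c$, and $0$ elsewhere. Its quadratic form is $\|u\|^2-\|Tu\|^2$ on $K_H$ and $\|T^Tv\|^2-\|v\|^2$ on $K_{H'}$. Its pairing between the two spaces is $u^TT^Tv-(Tu)^Tv=0$. Lemma A.3 applies with $P_0=hh^T$. ∎

### Proof of Theorem 4.2

Put $\epsilon_m=\|\operatorname{off}(\hat M_m-M_m)\|$. Hoeffding's inequality gives $\epsilon_m=O_P(m^{-1/2})$. With the Borel–Cantelli lemma, it also gives $\epsilon_m\le m^{-1/3}$ for all large $m$, almost surely.

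Let $j_0$ be the least index with $H\in\Theta_{j_0}$. The pair $(H,M_m)$ is feasible in (2) for $j=j_0$, so eventually $\hat\jmath\le j_0$. Denote the selected minimizer by $(\hat H_m,\tilde M_m)$.

By compactness, every subsequence of $(\hat H_m,\tilde M_m,M_m)$ has a limit point $(H',M',M)$ with $H'\in\Theta_{j_0}$. Nondegeneracy implies that $M$ has range $L_H$. The difference $M'-M$ is diagonal and satisfies (1), so it vanishes by Theorem 3.1. Hence $L_H=L_{H'}$, and (G2) gives $\operatorname{dist}(H,H')=0$. This proves almost sure convergence.

The sets $\Theta_j$ with $j<j_0$ are at positive distance from $H$. So eventually $\hat\jmath=j_0$, and the minimum in (2) is at most $\epsilon_m$. We may then write
$$\tilde M_m-M_m=D+\mathcal E,\qquad D\text{ diagonal},\qquad\|\mathcal E\|\le2\epsilon_m .$$

Let $\Pi=\Pi_H$, $\hat\Pi=\Pi_{\hat H_m}$ and $\eta=\|\Pi-\hat\Pi\|$. Since $M_m\Pi=0$ and $\tilde M_m\hat\Pi=0$,
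$$\Pi(D+\mathcal E)\Pi=(\Pi-\hat\Pi)\tilde M_m(\Pi-\hat\Pi)=O(\eta^2).$$
Theorem 3.1 with $H'=H$ says that the linear map $D\mapsto\Pi D\Pi$ is injective on diagonal operators. Therefore $\|D\|=O(\epsilon_m+\eta^2)$.

By nondegeneracy, the eigenvalues of $M_m$ on $L_H$ eventually exceed some $a>0$. The two projections have equal rank, so
$$a\eta/\sqrt2=a\|(\mathrm{Id}-\Pi)\hat\Pi\|\le\|M_m\hat\Pi\|=\|(D+\mathcal E)\hat\Pi\|=O(\epsilon_m+\eta^2).$$
Since $\eta\to0$, it follows that $\eta=O(\epsilon_m)$.

Finally, choose signs and labels so that $\hat h_k\to h_k$. We have $\|\Pi(\hat h_k\hat h_k^T)\|\le\eta$. By (G3), the map $h\mapsto\Pi(hh^T)$ on the sphere has injective differential at its zero $h_k$. Hence $\|\hat h_k-h_k\|=O(\eta)=O_P(m^{-1/2})$. ∎
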